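# Uniform convergence rate of the nonparametric maximum likelihood estimator for current status data with many competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For current status data with a fixed number $K$ of competing risks, the nonparametric maximum likelihood estimator (MLE) converges uniformly at the rate $n^{-1/3}\log^{1/3}n$. We ask whether a finer classification of the causes helps or harms the MLE of the overall failure time distribution. For smooth sub-distribution functions of comparable size and $n^{\varepsilon}\le K\le n^{1-\varepsilon}$, we obtain the uniform rate
$$n^{-1/3}K^{-1/6}\log^{1/2}n+(K/n)^{2/3}$$
on interior intervals. This rate is exact unless an explicit bias term vanishes. Thus the MLE first becomes faster as $K$ grows, even if the causes are random labels, and it reaches $(\log n/n)^{2/5}$ without smoothing in time. For $K=O(n^{2/5})$ it is asymptotically normal. The results are applied to the continuous mark model and to current status right-censored data.

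## 1. Introduction

Let $X$ be a failure time, $Y\in\{1,\dots,K\}$ its cause, and $T$ an inspection time independent of $(X,Y)$. One observes $n$ independent copies of $(T,\Delta)$, where $\Delta^k=1\{X\le T,Y=k\}$ for $k\le K$ and $\Delta^{K+1}=1\{X>T\}$. The unknowns are the sub-distribution functions $F_k(t)=\mathbb P(X\le t,Y=k)$. We write $F_A=\sum_{k\in A}F_k$, $F_+=\sum_{k\le K}F_k$ and $S=1-F_+$.

The number $K$ is often chosen by the statistician. In the continuous mark model the cause is a real variable. The MLE is then inconsistent, and Maathuis and Wellner [15] repair it by grouping the marks into $K$ bins. Ordinary current status data have $K=1$, and current status right-censored data have $K=2$, but any cause can be subdivided at random.

The MLE for this model was studied in [11, 12]. For fixed $K$, Groeneboom, Maathuis and Wellner [9, 10] proved the pointwise rate $n^{-1/3}$ and identified the limit through a self-induced system of convex minorants. Malov [16] obtained the uniform rate $n^{-1/3}\log^{1/3}n$ and transferred it to the product-limit estimator for current status right-censored data. This uniform rate is sharp for Grenander-type estimators [5]. Groeneboom, Jongbloed and Witte [8] noted that neither consistency nor asymptotics of the MLE were known for $K\to\infty$. They reached the pointwise rate $n^{-2/5}$ in the continuous mark model with kernel estimators, which need not be distribution functions.

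Here we determine how the uniform error of the MLE $\widehat F_+$ depends on $K$. The inconsistency for continuous marks suggests that the error increases with $K$. In fact, for $K=n^\alpha$ it is of order $n^{-1/3-\alpha/6}\log^{1/2}n$ when $0<\alpha\le2/5$, and in general of order $n^{-2(1-\alpha)/3}$ when $2/5<\alpha<1$. So the MLE beats the cube-root rate for every $\alpha<1/2$.

The closest known phenomenon is due to Banerjee, Durot and Sen [1]: averaging independent isotonic estimators improves on the cube-root rate. Dai, Song, Barber and Raskutti [3] bounded the bias of isotonic regression by $n^{-2/3}$, up to logarithms. These results do not apply to the MLE, whose components are coupled through the term $\log(1-F_+)$ of the likelihood. The coupling changes both bias and variance at leading order. We show that for large $K$ it becomes a linear convolution equation with a positive definite kernel, and we solve that equation.

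Section 2 describes the MLE and Section 3 states the results. The proofs are in Section 4, except for two technical lemmas proved in the Appendix.

## 2. The maximum likelihood estimate

Assume that $T$ has a continuous distribution function $G$. The likelihood uses only the order of the inspection times, so we replace $T$ by $G(T)$. From now on $T$ is uniform on $[0,1]$, and all conditions refer to this time scale.

Let $V_k$ put mass $1/n$ at each $T_i$ with $\Delta_i^k=1$, and let $V=V_1+\dots+V_{K+1}$. The MLE maximizes
$$\sum_{k\le K}\int\log F_k\,dV_k+\int\log(1-F_+)\,dV_{K+1}$$
over $K$-tuples of sub-distribution functions with $F_+\le1$. As in [16], we take the version in which $\widehat F_k$ is, on $[0,1]$, a right-continuous step function that jumps only at atoms of $V_k$. Put $\widehat S=1-\widehat F_+$.

By [9, Corollaries 2.8 and 2.9], there is a $\beta\ge0$ with $\beta\widehat S(1)=0$ such that
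$$\int_{[t,1]}\Big(\frac{dV_k}{\widehat F_k}-\frac{dV_{K+1}}{\widehat S}\Big)\le\beta,\qquad t\in[0,1],\ k\le K,\tag{2.1}$$
with equality at the jumps of $\widehat F_k$. Let $\widehat\lambda$ be the measure $dV_{K+1}/\widehat S$ plus a mass $\beta$ at $1$, and set
$$H_k(t)=V_k[0,t]-\int_{[0,t]}\widehat F_k\,d\widehat\lambda .$$
Integration by parts and the equality case of (2.1) give
$$H_k(t)=\widehat F_k(t)\Big\{\widehat\lambda(t,1]-\int_{(t,1]}dV_k/\widehat F_k\Big\}.$$
Hence $H_k\ge0$, $H_k(1)=0$, and $H_k(x-)=0$ at every jump $x$ of $\widehat F_k$. Since $\widehat S\,d\widehat\lambda=dV_{K+1}$, summation over $k$ gives
$$\widehat\lambda[0,t]=V[0,t]-H_+(t),\qquad H_+=\sum_{k\le K}H_k.\tag{2.2}$$

A *block* of a step function is a maximal interval on which it is constant, and its endpoints are *knots*. We write blocks as $[a,b)$, reading $b-$ as $1$ for the last block of $\widehat F_k$. If $\widehat F_k=y$ on the block $[a,b)$, then with $\lambda=\widehat\lambda$,
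$$V_k[a,x)\ge y\lambda[a,x)\quad(x>a),\qquad V_k[x,b)\le y\lambda[x,b)\quad(x<b).\tag{2.3}$$
Thus every $\widehat F_k$ is the isotonic derivative of $V_k$ with respect to the same random measure $\widehat\lambda$.

## 3. The uniform convergence rate

Both $K$ and the functions $F_k$ may depend on $n$. Fix $\varepsilon\in(0,1/2)$ and an open interval $I_0\subset(0,1)$. We use the following conditions, in which $f_k=F_k'$.

**(C1)** On $I_0$, every $F_k$ is twice differentiable, $KF_k$ and $Kf_k$ lie in $[\varepsilon,1/\varepsilon]$, $K|f_k'|\le1/\varepsilon$, and $S\ge\varepsilon$.

**(C2)** $n^\varepsilon\le K\le n^{1-\varepsilon}$.

**(C3)** The functions $Kf_k'$, for all $k$ and $n$, are equicontinuous on $I_0$.

Let $J\subset I_0$ be a compact interval of positive length, with supremum norm $\|\cdot\|_J$. Put
$$h=(K/n)^{1/3},\qquad s_n=(nh)^{-1/2}=hK^{-1/2}=n^{-1/3}K^{-1/6},\qquad r_n=s_n\log^{1/2}n+h^2 .$$

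The first result gives, on interior intervals, the dependence on $K$ in the theorem of [16].

**Theorem 3.1.** *If (C1) holds and $K\log n/n\to0$, then*
$$\max_{k\le K}K\|\widehat F_k-F_k\|_J=O_P(h\log^{1/3}n).$$

The sum of the components is much more accurate than this bound suggests. To describe it, let $W$ be a two-sided Brownian motion and consider the greatest convex minorant of $W(u)+u^2/2$. Write its slope at $u$ as $u+\mathcal Y(u)$. Let $\mathcal B$ be the block of this slope that contains $0$, and let $L=|\mathcal B|$. Define
$$h_k(t)=\Big(\frac{F_k(t)}{nf_k(t)^2}\Big)^{1/3},\qquad b_n(t)=\frac{\mathbb EL^2}{12}\,S(t)\sum_{k\le K}h_k(t)^2\Big(f_k'(t)-\frac{2f_k(t)^2}{F_k(t)}\Big).$$
Under (C1), $h_k\asymp h$ and $b_n=O(h^2)$. Our main result is the following.

**Theorem 3.2.** *Assume (C1) and (C2).*

*(i) For every $p$ there is a $C$ such that, uniformly in nonrandom sets $A\subset\{1,\dots,K\}$,*
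$$\mathbb P\big(\|\widehat F_A-F_A\|_J>Cr_n\big)=O(n^{-p}).$$

*(ii) Suppose that $K=O(n^{2/5}\log^{3/5}n)$, or that (C3) holds and $\liminf h^{-2}|b_n(t)|>0$ for some $t\in J$. Then for some $c>0$,*
$$\mathbb P\big(\|\widehat F_+-F_+\|_J\ge cr_n\big)\to1 .$$

For the limit distribution, introduce the kernels
$$\kappa(u)=\mathbb E\frac{(L-|u|)^+}{L^2},\qquad\kappa_a(u)=\frac1a\kappa\Big(\frac ua\Big),\qquad q_t=\frac1{S(t)}\sum_{k\le K}F_k(t)\,\kappa_{h_k(t)} .$$
They are mixtures of triangular kernels, so their Fourier transforms are nonnegative. Define $\rho_t$ by its Fourier transform $\mathcal F\rho_t=\mathcal Fq_t/(1+\mathcal Fq_t)$, and put
$$\sigma_n^2(t)=\sum_{k\le K}\frac{F_k(t)}{nh_k(t)}\operatorname{Var}\Big\{\mathcal Y(0)-\int\rho_t(u)\,\mathcal Y\Big(\frac u{h_k(t)}\Big)du\Big\}+\frac{S(t)}n\int\rho_t^2 .$$

**Theorem 3.3.** *Assume (C1)–(C3), and let $t\in I_0$. Then $\sigma_n(t)\asymp s_n$. If $K=O(n^{2/5})$, then*
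$$\frac{\widehat F_+(t)-F_+(t)-b_n(t)}{\sigma_n(t)}\xrightarrow{d}N(0,1).$$
*If $K/n^{2/5}\to\infty$, then $\widehat F_+(t)-F_+(t)=b_n(t)+o_P(h^2)$.*

The rate $r_n$ is smallest for $K\asymp n^{2/5}\log^{3/5}n$. It is then of order $(\log n/n)^{2/5}$, the optimal uniform rate for a twice differentiable regression function [17].

**Corollary 3.1.** *Let $K\asymp n^{2/5}\log^{3/5}n$. Each of the following errors is $O_P((\log n/n)^{2/5})$.*

*(a) Ordinary current status data. Let $F$ satisfy (C1) with one cause, and give each failure an independent uniform label from $\{1,\dots,K\}$. The error is $\|\widehat F_+-F\|_J$.*

*(b) Continuous marks in $[0,1]$. Let the joint distribution function be $F(t,z)=\int_0^zp(t,y)\,dy$. Suppose that on $I_0\times[0,1]$ the functions $p$ and $\partial_tp$ lie in $[\varepsilon,1/\varepsilon]$, $|\partial_t^2p|\le1/\varepsilon$, and $F(t,1)\le1-\varepsilon$. Use $K$ equal bins. The error is*
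$$\sup_{t\in J,\,z\in[0,1]}\Big|\sum_{k\le Kz}\widehat F_k(t)-F(t,z)\Big|.$$

*(c) Current status right-censored data. Let the two causes, failure and independent censoring, satisfy (C1). Split each uniformly at random into $K/2$ labels. Let $A$ be the set of failure labels, $S^\circ$ the survival function of the failure time, and $J=[t_0,t_1]$. The error is*
$$\sup_{t\in J}\Big|\prod_{t_0<x\le t}\Big(1-\frac{\widehat F_A(x)-\widehat F_A(x-)}{\widehat S(x-)}\Big)-\frac{S^\circ(t)}{S^\circ(t_0)}\Big|.$$

**Remark 3.1.** For random labels, $b_n(t)/h^2$ is a negative multiple of $(1/F)''(t)$ that does not depend on $n$. Hence, if $F$ is $C^2$ and $1/F$ is not affine on $J$, the rate $r_n$ is exact throughout the range (C2).

**Remark 3.2.** The local minimax bound $n^{-1/3}$ of [9] uses perturbations that are not smooth, so there is no contradiction. As in [1], the gain comes from smoothness. Unlike [16], we do not treat intervals that reach the origin.

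## 4. Proofs

We take the sample size to be Poisson with mean $n$, and keep the normalization $1/n$. Then $nV_1,\dots,nV_{K+1}$ are independent Poisson processes with intensities $nF_1,\dots,nF_K,nS$. Section 2 remains valid.

An estimate holds *with high probability* (w.h.p.) if, for every $p$, its constants can be chosen so that it fails with probability $O(n^{-p})$, uniformly in the fixed indices and points involved. The Poisson sample size equals $n$ with probability at least $cn^{-1/2}$, so such estimates also hold in the original model. A w.h.p. bound of size at least $1/n$ for the difference between a monotone function and a Lipschitz function extends from single points to the supremum, by a union bound over a grid. Throughout, $n$ is large.

### 4.1. A preliminary bound

Put
$$M_k(t)=\max\Big\{0,\ \sup_{a\le t}(V_k-F_k(t)V)[a,t],\ \sup_{b>t}(F_k(t)V-V_k)(t,b)\Big\},$$
and $M_+=\sum_kM_k$. The next lemma is a finite-sample relative of an inequality for the limit process in [10, Corollary 2.6].

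**Lemma 4.1.** *For $0<t<1$, we have $\widehat S(t)H_+(t)\le M_+(t)$.*

*Proof.* Let $[a,b)$ be the block of $\widehat F_k$ containing $t$, with value $y$. By (2.2) and $H_+\ge0$,
$$H_k(t)=(V_k-y\widehat\lambda)[a,t]\le(V_k-yV)[a,t]+yH_+(t),$$
$$H_k(t)=(y\widehat\lambda-V_k)(t,b)\le(yV-V_k)(t,b)+yH_+(t).$$
Use the first line if $y\ge F_k(t)$ and the second otherwise. In both cases $H_k(t)\le M_k(t)+\widehat F_k(t)H_+(t)$. Now sum over $k$. ∎

*Proof of Theorem 3.1.* We show that the bound holds w.h.p. Put $\ell=h\log^{1/3}n$, and let $t$ range over a compact subset of $I_0$.

Multiply the two processes in the definition of $M_k(t)$ by $n\ell$. They have independent increments. Since $\exp z\le1+z+z^2$ for $|z|\le1$, their log-Laplace transforms have density at $x$ at most
$$n\{-\ell|F_k(x)-F_k(t)|+\ell^2(F_k(x)+F_k(t))\}\le n\{-\tfrac12\ell|F_k(x)-F_k(t)|+2\ell^2F_k(t)\}.$$
This is positive only for $|x-t|\le C\ell$, so its positive part has integral at most $Cn\ell^3/K=C\log n$. The maximal inequality for exponential martingales gives
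$$\mathbb P(M_k(t)>z)\le2\exp(C\log n-n\ell z).$$
Hence, w.h.p., $M_k\le C\ell^2/K$ for all $k$ at all points of a grid of mesh $\ell$.

By (2.2), Lemma 4.1 and the monotonicity of $\widehat S$,
$$V_{K+1}(t-\ell,t]\ge\widehat S(t)V(t-\ell,t]-M_+(t),$$
$$V_{K+1}(t,t+\ell]\le\widehat S(t)V(t,t+\ell]+M_+(t).$$
By Bernstein's inequality, the $V$-mass and $V_{K+1}$-mass of each grid cell are w.h.p. within $C\ell^2$ of their means. Therefore $|\widehat S-S|\le C\ell$ on the grid, and Lemma 4.1 gives $H_+\le C\ell^2$ there.

Let $t$ be a grid point in a block $[a,b)$ of $\widehat F_k$ with value $y$. By (2.2) and (2.3),
$$y\{V[a,x]-H_+(x)\}\le V_k[a,x]\le F_k(x)V[a,x]+M_k(x),\qquad x=t+\ell,$$
$$y\{V(x,b)+H_+(x)\}\ge V_k(x,b)\ge F_k(x)V(x,b)-M_k(x),\qquad x=t-\ell .$$
Both $V$-masses are at least $\ell/2$, so $|y-F_k(t)|\le C\ell/K$. Monotonicity extends this bound to $J$. ∎

### 4.2. Isotonic derivatives

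From now on (C1) and (C2) hold. The symbol $\delta_n$ denotes a deterministic $O(n^{-c})$ sequence that may change from line to line. Its exponent $c>0$ depends only on $\varepsilon$ and on the parameter $\gamma$ introduced below.

Fix $I=[t_-,t_+)$ with closure in $I_0$. The points $t$ and $s$ range over a fixed compact subset of its interior. Let $m$ be Lebesgue measure on $I$. For a signed measure $\zeta$ on $I$, put
$$\|\zeta\|_*=\sup_B\frac{|\zeta(B)|}{h^2+\sqrt{h|B|}+|B|},$$
where the supremum is over intervals.

For a finite measure $\lambda$ on $I$, define
$$\Gamma_k^\lambda(t)=\max_{a\le t}\min_{b>t}\frac{V_k[a,b)}{\lambda[a,b)},$$
where $a,b$ range over $t_\pm$ and the atoms of $V_k$ in $I$, and $0/0=0$. This is the slope of the greatest convex minorant of the cumulative sum diagram of $(\lambda,V_k)$; see [7]. Its blocks satisfy (2.3). A knot at which it crosses the level $y$ minimizes
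$$x\mapsto(V_k-y\lambda)[t_-,x).\tag{4.1}$$

By Theorem 3.1, the block of $\widehat F_k$ at $t$ lies in $I$ w.h.p. By (2.3), its endpoints form a saddle point of the ratio above. Thus $\widehat F_k(t)=\Gamma_k^{\widehat\lambda}(t)$. We compare the MLE with
$$\check F_k=\Gamma_k^m,\qquad k\le K.$$
These estimators are independent of one another and of $V_{K+1}$.

The comparison uses the following identity. Let $\lambda_\theta=\lambda_0+\theta(\lambda_1-\lambda_0)$, and let $B_\theta$ and $y_\theta\in(0,\infty)$ be the block and value of $\Gamma_k^{\lambda_\theta}$ at $t$. Then
$$\Gamma_k^{\lambda_1}(t)-\Gamma_k^{\lambda_0}(t)=-\int_0^1y_\theta\,\frac{(\lambda_1-\lambda_0)(B_\theta)}{\lambda_\theta(B_\theta)}\,d\theta .\tag{4.2}$$
Indeed, $1/y_\theta$ is a min-max of finitely many affine functions of $\theta$. Outside a finite set, its derivative is therefore $(\lambda_1-\lambda_0)(B_\theta)/V_k(B_\theta)$.

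Let $Z_k(t)$ be the least $z\ge1$ such that
$$K\Big|V_k(B)-\int_BF_k\Big|\le zh(|B|+zh)$$
for all intervals $B\subset I$ whose closure contains $t$.

**Lemma 4.2.** *(a) For $1\le z\le1/h$, we have $\mathbb P(Z_k(t)>z)\le4\exp(-\varepsilon z^3/2)$. The event $\mathcal E_k=\{\sup_IZ_k\le\log n\}$ holds w.h.p.*

*(b) Suppose $Z_k(t)\le z\le c/h$ and $\|\lambda-m\|_*\le zh$. Then $K|\Gamma_k^\lambda(t)-F_k(t)|\le Czh$, and the block at $t$ lies within $Czh$ of $t$.*

*(c) All moments of $K(\check F_k(t)-F_k(t))/h$ are bounded.*

*Proof.* (a) For a unit Poisson process $\Pi$, $0<\theta\le1$ and either sign, the probability that $\pm(\Pi(u)-u)>\theta u+x$ for some $u$ is at most $\exp(-\theta x)$. Apply this on both sides of $t$, with $\theta=\varepsilon zh$ and $x=z^2/(2h)$. The second claim follows by a union bound, because $Z_k(t)\le2Z_k(t')$ when $|t-t'|\le h$.

(b) We have $|\lambda(B)-|B||\le2zh(|B|+h)$. Let $[a,b)$ and $y$ be the block and value at $t$. Applying (2.3) to $[a,t+zh)$ and $[t-zh,b)$ gives the bound on $y$. Now apply (2.3) to $[a,t)$ and $[t,b)$, and use $Kf_k\ge\varepsilon$. For $d=t-a$ and for $d=b-t$ this gives $\varepsilon d^2/2\le Czh(d+zh)$. Hence $d\le Czh$.

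(c) Combine (a) and (b). On the event $Z_k(t)>c/h$, use the bound $K\check F_k(t)\le CKV_k(I)$, whose right side has bounded moments. ∎

By Lemma A.2, $\mathbb E\check F_k(t)-F_k(t)=O(h^2/K)$. On $\mathcal E_k$ we have $|\check F_k(t)-F_k(t)|\le Ch\log n/K$. Bernstein's inequality, after truncation to these events, gives
$$|\check F_A(t)-F_A(t)|\le Cr_n\quad\text{w.h.p.}\tag{4.3}$$

### 4.3. Linearization

Let $\mathcal V_c$ be the set of vertices of the greatest convex minorant of $W(u)+cu^2$. It is a stationary point process with finite intensity $k_1c^{2/3}$, where $k_1\approx2.108$ [6, Lemma 2.3 and Remark 2.5]. The sets $\mathcal V_c$ increase with $c$, because adding a convex function preserves vertices.

By stationarity, $\mathbb EL^{-1}$ equals the intensity of $\mathcal V_{1/2}$, so it is finite. Also, given $L$, the origin is uniformly placed in $\mathcal B$. Hence $\kappa(u)=\mathbb E[1\{u\in\mathcal B\}/L]$, and $\kappa$ is a bounded continuous density. All moments of $L$ are finite, since $L\le C(1+\sup_u|W(u)|/(1+|u|))$. In particular, for $a\asymp h$,
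$$(\kappa_a*\zeta)(s)=\mathbb E\,\frac{\zeta(s+a\mathcal B)}{aL},\qquad\sup_{\mathbb R}|\kappa_a*\zeta|\le C\|\zeta\|_* .\tag{4.4}$$

Fix $\gamma>0$, and let $\mathcal Z$ be the class of $\zeta$ with $m+\zeta\ge0$ and $\|\zeta\|_*\le n^{-\gamma}h$. Let $B_k(\zeta)$ be the block of $\Gamma_k^{m+\zeta}$ containing $s$.

**Lemma 4.3.** *(a) One can couple $V_k$ and $W$ so that, with probability at least $1-\delta_n$, for all $\zeta\in\mathcal Z$ the endpoints of $B_k(\zeta)$ are within $\delta_nh$ of those of $s+h_k(s)\mathcal B$. Moreover, the finite-dimensional distributions of*
$$u\mapsto\frac{(\check F_k-F_k)(s+h_k(s)u)}{f_k(s)h_k(s)}$$
*converge to those of $\mathcal Y$, uniformly in $k$ and $s$.*

*(b) On $\mathcal E_k$, every $B=B_k(\zeta)$ with $\zeta\in\mathcal Z$ satisfies $|B|\ge ch^3$ and $|\zeta(B)|\le Cn^{-\gamma}|B|$. With $d_k=\inf_{\zeta\in\mathcal Z}|B_k(\zeta)|/h$,*
$$\mathbb P(\mathcal E_k,\ d_k\le\eta)\le C\eta\log^2n\qquad\text{for all }\eta>0 .$$

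*Proof.* (a) Write positions as $x=s+h_ku$ and levels as $y=F_k+f_kh_kz$, with all coefficients evaluated at $s$. Put $\Psi(u)=W(u)+u^2/2$.

The time change $x\mapsto n\int_s^xF_k$ turns $nV_k$ into a unit Poisson process. After centering, it can be coupled with a Brownian motion to within $\log^2n$, w.h.p. [13]. One unit of $u$ corresponds to Poisson time about $nF_kh_k=(nf_kh_k^2)^2\asymp h^{-2}$.

Taylor's formula and the Brownian modulus of continuity now give an $\eta=n^{-c}$ for which the following holds with probability $1-\delta_n$. The function (4.1) with $\lambda=m+\zeta$, centered at $s$ and divided by $f_kh_k^2$, is within $\eta^3/2$ of $\Psi(u)-zu$, for all $|u|,|z|\le\log^2n$ and all $\zeta\in\mathcal Z$.

We may also assume $\mathcal E_k$ and $|W(u)|\le(1+|u|)\log n$ for all $u$. Then positions $u=O(\log n)$ correspond to slopes $z=O(\log n)$, and conversely. This is true for $\Gamma_k^{m+\zeta}$ by Lemma 4.2, and directly for the minorants of $\Psi$ and $\Psi\pm\eta u^2$. So all minimizers below lie in the window $|u|\le\log^2n$.

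Let $u_0=O(\log n)$ be a knot of $\Gamma_k^{m+\zeta}$. For some $z$, it minimizes $\Psi(u)-zu$ to within $\eta^3$. Hence all minimizers of $\Psi(u)-zu+\eta(u-u_0)^2$ lie within $\eta$ of $u_0$. The smallest of them belongs to $\mathcal V_{1/2+\eta}$.

Conversely, let $u_0=O(\log n)$ belong to $\mathcal V_{1/2-\eta}$. For some $z$ and all $u$,
$$\Psi(u)-zu\ge\Psi(u_0)-zu_0+\eta(u-u_0)^2 .$$
So the knot at which $\Gamma_k^{m+\zeta}$ crosses this level lies within $\eta$ of $u_0$.

The sets $\mathcal V_{1/2-\eta}\subset\mathcal V_{1/2}\subset\mathcal V_{1/2+\eta}$ have intensities that differ by $O(\eta)$. Thus, except with probability $C\eta\log^2n$, they coincide in the window and avoid $[-2\eta,2\eta]$. On this event the endpoints of the two blocks at $0$ match to within $\eta$.

The same argument matches the blocks at any fixed $u$. The value on a block is the slope of the chord over it, which gives the finite-dimensional convergence.

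(b) A block with positive value contains an atom of $V_k$, and here the value $y$ is at most $C/K$. So $(m+\zeta)(B)\ge cK/n=ch^3$. Also $|\zeta(B)|\le2n^{-\gamma}(h^3+|B|)$. These two facts give the first assertion.

Pass to Poisson time, and let $N$ be the centered two-sided Poisson process. Put $u_*=(h\log n)^{-2}$. If the image of an interval $B'$ lies in $[-u_*,u_*]$ and has length $u$, then on $\mathcal E_k$,
$$|ny(m+\zeta)(B')-u|\le g(u):=C\big(1+n^{-\gamma}\sqrt u+u/\sqrt{u_*}\big).$$

If $|B_k(\zeta)|\le\eta h$, its image lies in $(-r,r)$ with $r=C\eta h^{-2}$. We may assume $1\le r\le u_*/2$, since otherwise the event is empty or the bound is trivial. Let $R$ be the oscillation of $N$ on $[-r,r]$. By (2.3), for $0\le u\le u_*/2$,
$$N(r+u)-N(r)\ge-R-g(u+2r),\qquad N(-r-u)-N(-r)\ge-R-g(u+2r).$$
These two events do not involve $\zeta$, and they are independent given $R$.

We have $g(2r)\le C\sqrt r$ and $\int_0^{u_*}g'(u+2r)(1+u)^{-1/2}du\le C$. By Lemma A.1, both events occur with probability at most
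$$C\,\mathbb E(R+\sqrt r)^2/u_*\le Cr/u_*\le C\eta\log^2n.\qquad∎$$

**Lemma 4.4.** *Let $|s-t|\le\sqrt h$, and let $A$ be nonrandom. W.h.p., simultaneously for all $\zeta\in\mathcal Z$,*
$$\Big|\sum_{k\in A}\big\{\Gamma_k^{m+\zeta}(s)-\check F_k(s)+F_k(t)(\kappa_{h_k(t)}*\zeta)(s)\big\}\Big|\le\delta_n(\|\zeta\|_*+s_n).$$

*Proof.* Perform the couplings of Lemma 4.3 independently for each $k$, obtaining Brownian blocks $\mathcal B_k$. Choose $\eta=n^{-c}$ larger than $K^{-1/8}$, $n^{-\gamma}$, $\sqrt h\log^2n$ and the coupling error $\delta_n$.

Let $G_k$ be the event that $\mathcal E_k$ holds, the coupling succeeds, and $|\mathcal B_k|\ge\eta^{1/4}$. Then $\mathbb P(G_k^c)\le\delta_n$. Write $\bar\zeta(B)=\zeta(B)/|B|$.

*Indices for which $G_k$ fails.* On $\mathcal E_k$, formula (4.2) and Lemmas 4.2(b) and 4.3(b) give
$$K|\Gamma_k^{m+\zeta}(s)-\check F_k(s)|\le C\min\{\|\zeta\|_*(1+d_k^{-1/2}),\ h\log n\}.$$
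Since $h=s_n\sqrt K$, the sum of these differences over such indices is w.h.p. at most $C(\|\zeta\|_*+s_n)K^{-1}\sum_k\chi_k$, where
$$\chi_k=1_{\mathcal E_k\setminus G_k}\min\{1+d_k^{-1/2},\ \sqrt K\log n\}.$$
The $\chi_k$ are independent. Lemma 4.3(b) gives $\mathbb E\chi_k^2\le C\log^3n$, so $\mathbb E\chi_k\le\delta_n$ by the Cauchy–Schwarz inequality. Bernstein's inequality yields $K^{-1}\sum_k\chi_k\le\delta_n+K^{-1/2}\log^3n$ w.h.p.

*Indices for which $G_k$ holds.* Suppose two intervals $B,B'$ have lengths at least $c\eta^{1/4}h$ and endpoints within $C\eta h$ of each other. The definition of the norm gives
$$|\bar\zeta(B)|\le C\eta^{-1/8}\|\zeta\|_*,\qquad|\bar\zeta(B)-\bar\zeta(B')|\le C\eta^{1/4}\|\zeta\|_* .\tag{4.5}$$
Let $B_k^\circ$ be $s+h_k(t)\mathcal B_k$ with its endpoints rounded to the grid $s+\eta h\mathbb Z$. In (4.2) we have $y_\theta=F_k(t)(1+O(\eta))$ and $\lambda_\theta(B_\theta)=|B_\theta|(1+O(\eta))$. Hence, on $G_k$,
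$$\Gamma_k^{m+\zeta}(s)-\check F_k(s)=-F_k(t)\bar\zeta(B_k^\circ)+O(\eta^{1/4}\|\zeta\|_*/K).$$

On $G_k$, the interval $B_k^\circ$ belongs to a fixed family of at most $C\eta^{-2}\log^2n$ intervals. For each $B$ in this family, Hoeffding's inequality shows that
$$\sum_{k\in A}F_k(t)\,1\{G_k,\ B_k^\circ=B\}$$
is w.h.p. within $K^{-1/2}\log n$ of its mean. These weights do not involve $\zeta$. We may therefore replace $\sum_{k\in A}F_k(t)1_{G_k}\bar\zeta(B_k^\circ)$ by its expectation, for all $\zeta$ at once, with error at most
$$C\eta^{-17/8}K^{-1/2}\log^3n\,\|\zeta\|_*\le\delta_n\|\zeta\|_* .$$

In that expectation, undo the rounding by (4.5), and then remove the indicators. Since $\mathbb EL^{-1}<\infty$, the last step changes the $k$th term by at most
$$\frac CK\|\zeta\|_*\,\mathbb E\big[1_{G_k^c}(1+|\mathcal B_k|^{-1/2}+h|\mathcal B_k|^{-1})\big]\le\delta_n\|\zeta\|_*/K .$$
Formula (4.4) completes the proof. ∎

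### 4.4. Solving the coupled system

On $I$, define
$$e=\widehat F_+-F_+,\qquad\check e=\check F_+-F_+,\qquad v=e/\widehat S,\qquad d\mu=dV_{K+1}/S,\qquad\xi=\mu-m .$$
Then $\widehat\lambda=(1+v)\mu$ on $I$. Bernstein's inequality gives, w.h.p., $|\xi(B)|\le C(\sqrt{|B|\log n/n}+\log n/n)$ for all intervals $B$.

By Theorem 3.1, $\|e\|_I\le Ch\log^{1/3}n$ w.h.p. The variation of $v$ on an interval of length $h$ is at most $C(\|e\|_I+h)$, because $\widehat S$ is monotone. Integration by parts on such intervals gives $\|v\xi\|_*\le C(\|e\|_I+h)\|\xi\|_*$. Thus, w.h.p.,
$$\widehat\lambda-m=\xi+vm+v\xi,\qquad\|\xi\|_*\le s_n\log n,\qquad\|v\xi\|_*\le\delta_ns_n .\tag{4.6}$$

Theorem 3.1 is not strong enough to put $\widehat\lambda-m$ in $\mathcal Z$. The next lemma supplies the missing factor, using the hole-filling iteration of Widman [18].

**Lemma 4.5.** *There is a $\gamma_0>0$, depending only on $\varepsilon$, such that $\|e\|_J\le n^{-\gamma_0}h$ w.h.p. for every compact interval $J\subset I_0$.*

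*Proof.* Choose $J\subset J'\subset I$, each compactly contained in the interior of the next. By (4.6), $\xi\in\mathcal Z$ with $\gamma=\varepsilon/3$. Put $e^*=\sum_k\Gamma_k^\mu-F_+$. Lemma 4.4, (4.3) and (4.4) give, w.h.p.,
$$\|e^*\|_{J'}\le Cr_n\log n\le\delta_nh.$$

Let $\lambda_\theta=(1+\theta v)\mu$. By (4.6) and Lemma 4.2, all blocks of $\Gamma_k^{\lambda_\theta}$ that meet $J'$ have value at most $C/K$ and length less than $w=Ch\log n$. By (4.2), on $J'$,
$$\widehat Sv=e^*-\int_0^1\sum_k\frac{y_{k\theta}}{\lambda_\theta(B_{k\theta})}\Big(\int_{B_{k\theta}}v\,d\mu\Big)d\theta ,$$
where $B_{k\theta}$ and $y_{k\theta}$ are the block and value at the point of evaluation.

Fix $t\in J$, and put $Q_j=[t-jw,t+jw]$ and $E_j=\int_{Q_j}v^2d\mu$. Multiply the last identity by $v$ and integrate over $Q_j$ with respect to $\mu$.

A block $B$ contained in $Q_j$ contributes a negative multiple of $(\int_Bv\,d\mu)^2$ to the right side. For each $k$ and $\theta$, at most two other blocks meet $Q_j$, and they lie in $Q_{j+1}\setminus Q_{j-1}$. By the Cauchy–Schwarz inequality, each contributes at most $(C/K)\int_Bv^2d\mu$. Since $\widehat S\ge\varepsilon/2$ and $ve^*\le\varepsilon v^2/4+(e^*)^2/\varepsilon$, we get
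$$E_{j-1}\le E_j\le Cjw\|e^*\|_{J'}^2+C(E_{j+1}-E_{j-1}).$$
Thus $E_{j-1}\le\vartheta E_{j+1}+jw\|e^*\|_{J'}^2$, with $\vartheta=C/(C+1)<1$. Iterating up to $j\approx\log^2n$ gives $E_1\le\delta_nh^3$.

Suppose $|e(t)|>\eta h$, where $\eta=n^{-\gamma_0}$. By monotonicity of $\widehat F_+$, we have $|v|\ge\eta h/2$ on an adjacent interval of length $c\eta h$. For small $\gamma_0$, (4.6) shows that its $\mu$-measure is at least half its length. Then $E_1\ge c\eta^3h^3$, a contradiction if $\gamma_0$ is small enough. ∎

We next record some bounds for $\rho_t$. The kernel $q_t$ satisfies $q_t\le C/h$, $\int q_t\asymp1$ and $\int u^2q_t\le Ch^2$. Moreover,
$$c\,\mathcal Fq_t\le\mathcal F\rho_t\le\mathcal Fq_t,\qquad|(\mathcal F\rho_t)'|\le|(\mathcal Fq_t)'|.$$
Fourier inversion and Plancherel's identity give
$$|\rho_t|\le C/h,\quad\int\rho_t^2\asymp1/h,\quad\int u^2\rho_t^2\le Ch,\quad\int|\rho_t|\le C,\quad\int\rho_t=F_+(t).\tag{4.7}$$
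Split $\rho_t=\bar\rho+\tilde\rho$, where $\bar\rho$ is the restriction to $[-\sqrt h,\sqrt h]$. Then $\int|\tilde\rho|\le Ch^{1/4}$ and $\int\tilde\rho^2\le C$. Define
$$U_k=(\check F_k-F_k)(t)-\big(\bar\rho*(\check F_k-F_k)\big)(t),\qquad\Xi(t)=\sum_{k\le K}U_k-S(t)(\bar\rho*\xi)(t).$$
The $K+1$ terms of $\Xi(t)$ are independent.

**Lemma 4.6.** *W.h.p., $|e(t)-\Xi(t)|\le\delta_n(\|e\|_I+s_n)$ and $|\Xi(t)|\le Cr_n$.*

*Proof.* Apply Lemma 4.5 to the closure of $I$. Together with (4.6), it shows that $\zeta=\widehat\lambda-m$ belongs to $\mathcal Z$ for some $\gamma$ depending only on $\varepsilon$. Also $\|\zeta\|_*\le C(\|e\|_I+s_n\log n)$, and
$$|S(t)v(x)-e(x)|\le C\|e\|_I(|x-t|+h),\qquad x\in I .$$
Extend $e$ by zero outside $I$. For each $s$ with $|s-t|\le\sqrt h$, Lemma 4.4, (4.4) and (4.6) give, w.h.p.,
$$e(s)+(q_t*e)(s)=\check e(s)-S(t)(q_t*\xi)(s)+O\big(\delta_n(\|e\|_I+s_n)\big).\tag{4.8}$$
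By Fubini's theorem and Markov's inequality, w.h.p. this holds at $s=t$ and at all $s$ outside a set of measure $n^{-2}$. On the exceptional set all terms are $O(1)$, so it contributes $O(n^{-2}/h)$ to an integral against $\bar\rho$.

Subtract from (4.8) at $t$ its convolution with $\bar\rho$. Since $q_t-\rho_t*q_t=\rho_t$, we obtain
$$e(t)-\Xi(t)=-\Big(\tilde\rho*\big\{e+q_t*e+S(t)\,q_t*\xi+S(t)\,\xi\big\}\Big)(t)+O\big(\delta_n(\|e\|_I+s_n)\big).$$
The first three terms in braces contribute at most $Ch^{1/4}(\|e\|_I+\|\xi\|_*)$. The fourth gives a centered Poisson integral with variance $O(hs_n^2)$ and jumps $O(s_n^2)$. By Bernstein's inequality it is at most $\delta_ns_n$ w.h.p. This proves the first claim.

The $U_k$ satisfy the same mean, moment and truncation bounds that gave (4.3), so $|\sum_kU_k|\le Cr_n$ w.h.p. Finally, $(\bar\rho*\xi)(t)$ has variance of order $s_n^2$ and jumps $O(s_n^2)$. Hence it is at most $Cs_n\log^{1/2}n$ w.h.p. ∎

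*Proof of Theorem 3.2(i).* If $J$ lies in the interior of $I$, Lemma 4.6 gives, w.h.p.,
$$\|e\|_J\le Cr_n+\delta_n\|e\|_I.$$
The exponent in $\delta_n$ does not depend on the intervals. Starting from $|e|\le1$, apply this inequality along a sufficiently long fixed chain of nested intervals. We obtain $\|e\|_J\le Cr_n$ w.h.p. for every compact interval $J\subset I_0$. In particular,
$$|e(t)-\Xi(t)|\le\delta_nr_n\quad\text{w.h.p.}\tag{4.9}$$

For a general set $A$, use Lemma 4.4 with $s=t$ and $\zeta=\widehat\lambda-m$. With (4.6), it gives
$$|\widehat F_A(t)-\check F_A(t)|\le\Big|\sum_{k\in A}F_k(t)(\kappa_{h_k(t)}*\xi)(t)\Big|+Cr_n .$$
The sum is at most $Cs_n\log^{1/2}n$ w.h.p., by Bernstein's inequality. Now apply (4.3) and pass to the supremum. ∎

*Proof of Theorem 3.3.* By (4.7), $\sigma_n(t)\asymp s_n$. Lemma A.2 and (C3), together with $1-\int\bar\rho=S(t)+o(1)$, give
$$\mathbb E\,\Xi(t)=b_n(t)+o(h^2).$$

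By Lemmas 4.2(c) and 4.3(a), the covariance functions of the rescaled processes $\check F_k-F_k$ are bounded and converge pointwise to that of $\mathcal Y$, uniformly in $k$. By (4.7), the rescaled kernels $\rho_t$ are bounded and have uniformly small tails. Since $f_k^2h_k^2=F_k/(nh_k)$, dominated convergence gives
$$\operatorname{Var}\Xi(t)=\sigma_n^2(t)(1+o(1)).$$

We have $s_n^{-4}\sum_k\mathbb EU_k^4\le C/K$, and the Poisson integral in $\Xi(t)$ has jumps $o(s_n)$. Hence $(\Xi(t)-\mathbb E\Xi(t))/\sigma_n(t)$ is asymptotically standard normal in the Poisson model.

The variable $\Xi(t)$ depends only on observations in $I$. Their laws in the Poisson model and in the original model differ in total variation by at most $|I|$, because $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ [2]. Estimate (4.9) holds in both models, and $\delta_nr_n=o(s_n+h^2)$.

The interval $I$ can be arbitrarily short, while $e$, $b_n$ and $\sigma_n$ do not depend on it. Both assertions follow, because $h^2/s_n=(K/n^{2/5})^{5/6}$. ∎

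*Proof of Theorem 3.2(ii).* Choose at least $cn^{\varepsilon/6}$ points $t_j\in J$, spaced $3\sqrt h$ apart. The Poisson integrals in the variables $\Xi(t_j)$ are independent of one another and of $V_1,\dots,V_K$. They have variances of order $s_n^2$, and their normal approximation has error $O(s_n)=O(n^{-1/3})$ by the Berry–Esseen theorem.

For small $c>0$, each integral therefore exceeds $cs_n\log^{1/2}n$ with probability at least $n^{-\varepsilon/12}$, and so does its negative. Conditioning on $V_1,\dots,V_K$, we conclude that
$$\max_j|\Xi(t_j)|\ge cs_n\log^{1/2}n\quad\text{w.h.p.}$$
By (4.9), this proves the claim when $h^2=O(s_n\log^{1/2}n)$, that is, when $K=O(n^{2/5}\log^{3/5}n)$.

Along any subsequence with $h^2\ge s_n\log^{1/2}n$, we have $r_n\le2h^2$ and $K/n^{2/5}\to\infty$. There the claim follows from Theorem 3.3 and the assumption on $b_n(t)$. ∎

*Proof of Corollary 3.1.* In all three cases (C1) and (C2) hold, possibly with a smaller $\varepsilon$, and $r_n\asymp(\log n/n)^{2/5}$. Part (a) is Theorem 3.2(i).

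For (b), take a union bound over the sets $A=\{1,\dots,j\}$. Rounding $z$ to the grid costs $O(1/K)=O(r_n)$.

For (c), we have $S^\circ(t)/S^\circ(t_0)=\exp(-\int_{t_0}^tdF_A/S)$. With integrals over $(t_0,t]$,
$$\int\frac{d\widehat F_A}{\widehat S_-}-\int\frac{dF_A}S=\int\Big(\frac1{\widehat S_-}-\frac1S\Big)d\widehat F_A+\int\frac{d(\widehat F_A-F_A)}S .$$
Both terms are $O_P(r_n)$ uniformly in $t$, the second after integration by parts. The largest jump of $\widehat F_A$ in $(t_0,t_1]$ is $O_P(r_n)$. So the logarithm of the product differs from $-\int d\widehat F_A/\widehat S_-$ by $O_P(r_n)$. ∎

## Appendix. Technical proofs

The first lemma is a moving-boundary estimate of a familiar type. For the combination of optional stopping with a correlation inequality, compare [4].

**Lemma A.1.** *Let $\Pi$ be a unit Poisson process and $N(u)=\pm(\Pi(u)-u)$. Let $g\ge0$ be nondecreasing and continuously differentiable. Then, with an absolute constant $C$,*
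$$\mathbb P\big(N\ge-g\text{ on }[0,x]\big)\le\frac{C(1+g(0))}{\sqrt x}\exp\Big(C\int_0^x\frac{g'(u)}{\sqrt{1+u}}\,du\Big).$$

*Proof.* Let $\tau=\inf\{u:N(u)<-g(u)\}$ and $p(u)=\mathbb P(\tau>u)$. The process $N+g+1$ is nonnegative at $\tau$ and is at least $\max(1,N)$ before $\tau$. Optional stopping gives
$$\mathbb E[\max(1,N(u));\ \tau>u]\le1+g(0)+\int_0^ug'p .$$
The variables $\max(1,N(u))$ and $1\{\tau>u\}$ are monotone in the same direction as functions of the Poisson configuration. By the Harris–FKG inequality [14], they are nonnegatively correlated. So the left side is at least $cp(u)\sqrt{1+u}$. Now apply Gronwall's inequality to $p(u)\sqrt{1+u}$. ∎

The second lemma is a Poisson counterpart of the bias bounds in [1, 3]. We need it without a logarithmic factor.

**Lemma A.2.** *Under (C1) and (C2), $\mathbb E\check F_k(t)-F_k(t)=O(h^2/K)$. If (C3) also holds, then*
$$\mathbb E\check F_k(t)-F_k(t)=\frac{\mathbb EL^2}{12}h_k(t)^2\Big(f_k'(t)-\frac{2f_k(t)^2}{F_k(t)}\Big)+o(h^2/K).$$
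*Both statements are uniform in $k$ and in $t$ in compact subsets of the interior of $I$.*

*Proof.* Write $F,f,f'$ for the values of $F_k,f_k,f_k'$ at $t$. Put $\omega=f/(nF^2)\asymp h^3$.

*An exactly unbiased model.* Let $\Pi$ be a unit Poisson process on $\mathbb R$, and let $\nu(du)=\exp(-\omega u)\,du$. Let $\Gamma$ be the isotonic derivative of $\Pi$ with respect to $\nu$.

For each $y>0$, the cumulative function of $\Pi-y\nu$ tends to $+\infty$ at both ends of the line. Its minimizers tend to $-\infty$ as $y\to0$ and to $+\infty$ as $y\to\infty$. Thus $\Gamma$ is well defined and has bounded blocks.

A shift multiplies $\nu$ by a constant. Hence $\Pi$, the partition into blocks, and the process $\Gamma(u)\exp(-\omega u)$ are jointly stationary. The measures $\Pi$ and $\Gamma\,d\nu$ give equal mass to every block, so by the mass transport principle they have equal intensities. Therefore
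$$\mathbb E\,\Gamma(0)=1 .$$
Also $\Gamma(0)\le\exp(\omega)\sup_{a\le0}\Pi[a,1)/(1-a)$. By Doob's inequality for reverse martingales, $\mathbb E\Gamma(0)^2\le C$.

*Comparison with this model.* Let $\lambda$ have density
$$\varphi(x)=\frac{F_k(x)}F\exp\Big(-\frac f{F^2}\int_t^xF_k\Big)$$
on the window $|x-t|\le h^{2/3}$, and density $1$ on the rest of $I$. The map $x\mapsto n\int_t^xF_k$ sends $nV_k$ to a unit Poisson process, which we extend to $\Pi$. On the window it sends $nF\lambda$ to $\nu$.

We have $\varphi(t)=1$ and $\varphi'(t)=0$. Hence $|\varphi(x)-1|\le C(x-t)^2$, and $\lambda-m\in\mathcal Z$ with $\gamma=\varepsilon/10$.

Take $z=c_1h^{-1/3}$, with $c_1$ small. By the martingale bound in Lemma 4.2(a), the following hold outside an event of probability $C\exp(-c/h)$: we have $Z_k(t)\le z$, and
$$|\Pi(B)-|B||\le zh(|B|+zh^{-2})$$
for all intervals whose closure contains $0$.

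Repeat the proof of Lemma 4.2(b) for $(\Pi,\nu)$, using the points $\pm zh^{-2}$. It gives $|\Gamma(0)-1|\le Czh$. It also gives
$$d\min(\omega d,1)\le Czh(d+zh^{-2}),$$
where $d$ is the distance from $0$ to either end of its block. Thus $d\le Czh^{-2}$.

For small $c_1$, the blocks of both $\Gamma$ and $\Gamma_k^\lambda$ therefore lie in the window, in their respective time scales. Their endpoints are saddle points of the same ratio, so $\Gamma_k^\lambda(t)=F\,\Gamma(0)$. Formula (4.2) now gives
$$\check F_k(t)-F\,\Gamma(0)=\int_0^1\frac{y_\theta}{\lambda_\theta(B_\theta)}\int_{B_\theta}(\varphi(x)-1)\,dx\,d\theta .\tag{A.1}$$
By Lemma 4.2(b), the right side is at most $CZ_k(t)^2h^2/K$ in absolute value. The exceptional event contributes $o(h^2/K)$ to the expectation of the left side, by the Cauchy–Schwarz inequality. This proves the first assertion.

Under (C3), uniformly on the window,
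$$F(\varphi(x)-1)=\tfrac12\big(f'-2f^2/F+o(1)\big)(x-t)^2 .$$
By Lemma 4.3(a), the intervals $(B_\theta-t)/h_k(t)$ converge to $\mathcal B$ in probability, uniformly in $\theta$. The variables $Z_k(t)^2$, restricted to $Z_k(t)\le z$, are uniformly integrable. We may thus pass to the limit in the expectation of (A.1). Finally,
$$\mathbb E\Big[L^{-1}\int_{\mathcal B}u^2du\Big]=\int u^2\kappa(u)\,du=\mathbb EL^2/6,$$
which gives the second assertion. ∎
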